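\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear Programming and $\ell_\infty$-Regression for Structured Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Woodruff showed that $\ell_p$-regression on a tall matrix $A\in\R^{n\times d}$, for fixed finite $p$, needs only polylogarithmically many matrix-vector products together with $\poly(d)$ rows of $A$. We study linear programming in the same model, where interior point methods use about $\sqrt d$ products. We show that $d^{2/5}\poly(\log(nd/\eps))$ products suffice to solve any linear program to accuracy $\eps$, and that $\Omega(d^{1/3}/\log d)$ are necessary. For constant-factor $\ell_\infty$-regression we determine the number of products up to logarithmic factors: it is $d^{1/4}$. We then show that autoregression escapes this lower bound. For Toeplitz $A$ and every $p\in[2,\infty]$, we solve $\ell_p$-regression in time $\tO(n/\eps^2)+\poly(d\log n/\eps)$, with a polynomial that does not depend on $p$. The previous additive term was $d^{\Theta(p)}$.
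\end{abstract}

\section{Introduction}

Many tall matrices $A\in\R^{n\times d}$ can be multiplied by a vector in a time $T(A)$ that is far below their number of non-zero entries. Vandermonde matrices in polynomial fitting and Toeplitz matrices in autoregression are the standard examples. Building on \cite{asw}, Shi and Woodruff \cite{sw} showed that one can then find an $x$ with
\begin{equation}\label{eq:reg}
\|Ax-b\|_p\le(1+\eps)\min_{x'}\|Ax'-b\|_p
\end{equation}
in time $T(A)\poly(\log n)+\poly(d/\eps)$. Their algorithms use a few products to decide which rows matter, and read only those rows.

For large $p$ the second term is $d^{\Theta(p)}$, and at $p=\infty$ the method reads the whole matrix. This is unavoidable for subspace embeddings \cite{lww}, although it can be circumvented for Vandermonde matrices \cite{mmmwz}. The case $p=\infty$ is an instance of linear programming, which we write as follows. The rows $a_i$ of $A$ have Euclidean norm at most $1$, and $C$ is a known compact convex subset of the unit ball.
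\begin{equation}\label{eq:lp}
\text{Given that some $z^*\in C$ has $Az^*\ge0$, find $z\in C$ with $Az\ge-\eps\mathbf 1$.}
\end{equation}
A right-hand side is absorbed into one extra coordinate. An objective is absorbed into $C$ by binary search.

To our knowledge, the best bounds for these problems come from iterative methods. Each iteration solves weighted least squares problems, which row sampling reduces to polylogarithmically many products with $A$ and $A^T$. The interior point method of Lee and Sidford \cite{ls} then uses $\tO(\sqrt d)$ products for (\ref{eq:lp}). The method of Jambulapati, Liu and Sidford \cite{jls} uses $\tO(d^{1/3}\eps^{-2/3})$ for $\ell_\infty$-regression. Throughout, $\tO$ hides powers of $\log(nd/\eps)$. Recent lower bounds for linear systems \cite{dem} and for packing and covering programs \cite{dk} concern algorithms that use products alone.

This leaves the following question. {\it How many matrix-vector products does linear programming require, if $\poly(d)$ rows may also be read?}

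{\bf Our Contributions.}
An algorithm may request a {\it product} $Av$ or read a {\it row} $a_i$, adaptively and in any order. We work in exact real arithmetic, and treat convex programs on the rows already read as solved exactly.
\begin{itemize}
\item {\it Linear Programming:} Problem (\ref{eq:lp}) can be solved with $\tO(d^{2/5})$ products and $\tO(d^2)$ rows (Theorem \ref{thm:lp}). With any polynomial number of rows, $\Omega(d^{1/3}/\log d)$ products are needed (Theorem \ref{thm:lb}).
\item {\it $\ell_\infty$-Regression:} Problem (\ref{eq:reg}) with $p=\infty$ can be solved with $\tO(\min\{d^{1/4}/\sqrt\eps,\ d^{2/5}\})$ products and $\tO(d^2)$ rows (Theorem \ref{thm:inf}). A $2$-approximation needs $\Omega((d/\log d)^{1/4})$ products (Theorem \ref{thm:lb}).
\item {\it Autoregression:} For Toeplitz $A$ and all $p\in[2,\infty]$, problem (\ref{eq:reg}) can be solved in time $\tO(n/\eps^2)+\poly(d\log n/\eps)$, uniformly in $p$ (Theorem \ref{thm:ar}).
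\end{itemize}
The first two results count accesses to $A$. Their algorithms store the products and compute with them, and we do not claim a faster running time for them. The lower bounds are for products $Av$, the operation that defines $T(A)$, and do not cover products with $A^T$. We leave open the exact exponent for linear programming, which lies in $[1/3,2/5]$.

{\bf Applications.}
Fitting an autoregressive model of order $d$ to a series of length about $n$ is a regression problem with a Toeplitz matrix. The choice $p=\infty$ minimizes the worst prediction error. Here \cite{jls} gives time about $nd^{1/3}+\poly(d)$, and our third result removes the factor $d^{1/3}$. The sampling approach of \cite{mmmwz} cannot do this, because every matrix is a subset of the rows of a Toeplitz matrix. By our lower bound, neither can an algorithm that uses only products and rows and works for all $A$.

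{\bf Our Techniques.}
We combine three savings, governed by one parameter $k$.

First, we run Clarkson's reweighting scheme \cite{clarkson} for only $k$ rounds and average the iterates. Each constraint is violated in $O(\log n)$ rounds, so one iterate may violate it by about $k$ times the final tolerance. Early stopping of this scheme was used for matchings by Assadi \cite{assadi}.

Second, after $k$ random products we can detect violations of that size anywhere within distance $k^{3/2}$ of a point whose product is known. A new product is needed only when the iterate has moved that far. We charge this movement to a convex potential, in the spirit of width reduction \cite{ckmst}. Sketching products, and hiding the sketch from the iterates by rejection sampling, follows \cite{cjjs}.

If the solution is at distance $\Lambda$ in a suitable norm, these two ideas give $k+\Lambda^2/k^3$ products. For symmetric constraints $\Lambda\approx\sqrt d$, which yields $d^{1/4}$. For general polytopes $\Lambda\approx d$, which only recovers $\sqrt d$.

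The third saving uses the fact that, seen from a central point, the solution has $\ell_1$ norm about $d$. It therefore has at most $k$ coordinates above $d/k$. We discover the large coordinates during the run, spend one product on each, and remove their curvature from the potential. The count becomes $k+d^2/k^4$, which gives $d^{2/5}$.

The lower bounds hide a chain of constraints, of the kind used by Nemirovski \cite{nem}, among rows that look alike under any few linear measurements. For autoregression we track the residual on dyadic time scales with heavy hitter sketches, as in \cite{blss,cjjs,dly}. We need two further ingredients: a sketch that preserves Toeplitz structure, and iterates whose squared movement is small on every time scale.

\section{Algorithms Based on Sampling and Sketching}

Let $L$ be a sufficiently large constant multiple of $\log(nd/\eps)$, with $\eps\le1/2$. Our algorithms rely on polynomially many events that each fail with probability at most $e^{-L}$, and we say that these hold with high probability. We use three standard facts.
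\begin{itemize}
\item For a class of sets of VC dimension $v$, an i.i.d.\ sample of size $O(k(v\log 2k+L))$ meets every set of measure above $1/k$, with high probability \cite{behw}.
\item A sample of size $O(v+L)$ estimates the measure of every set in the class to within $1/4$, with high probability \cite{vc}.
\item If $\Gamma$ is a standard Gaussian matrix with $m=\Theta(kL)$ columns, then for fixed vectors $u,y$ we have $|\ip{\Gamma^Tu}{\Gamma^Ty}/m-\ip uy|\le\|u\|_2\|y\|_2/\sqrt k$, with high probability. This is the Johnson--Lindenstrauss lemma.
\end{itemize}

\noindent{\bf Repeated Halving.}
Say that a matrix $T$ {\it dominates} a vector $c$ if $|\ip cz|\le\|Tz\|_2$ for all $z$. The next lemma is a form of the uniform sampling argument of \cite{clmmps}, implemented with products as in \cite{sw}.

\begin{lemma}\label{lem:half}
(i) If $c$ and the $16d$ rows of $T$ are i.i.d.\ vectors in $\R^d$, then $T$ fails to dominate $c$ with probability at most $1/8$.

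(ii) Given $T$ and positive scales $\sigma_i$, with $O(L)$ products one can find a set of indices that contains every $i$ for which $T$ dominates $a_i/\sigma_i$, and contains only $i$ for which $2T$ does. This holds with high probability.
\end{lemma}
\begin{proof}
(i) A vector $c$ that is not dominated has leverage score above $1/2$ among the $16d+1$ vectors. Fewer than $2d$ of them can have such a score, and they are exchangeable.

(ii) $T$ dominates $c$ exactly when $c\perp\ker T$ and $\|(T^+)^Tc\|_2\le1$. One product with a Gaussian vector in $\ker T$ tests the first condition for all rows. Products with $T^+g$, for $O(L)$ Gaussian vectors $g$, estimate all the norms within a factor $\sqrt2$.
\end{proof}

By {\it repeated halving} we mean the following procedure. Start with $R_1=[n]$. Let $T_g$ consist of $16d$ uniform samples from the rows in $R_g$, and obtain $R_{g+1}$ by deleting the set found in (ii), with $\sigma=\mathbf 1$. Since $\E|R_{g+1}|\le\E|R_g|/8$, with high probability no row survives $L$ stages. The matrix $B$ obtained by stacking the $2T_g$ then satisfies
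\begin{equation}\label{eq:round}
\|Az\|_\infty\le\|Bz\|_2\le O(\sqrt{dL})\,\|Az\|_\infty\qquad\text{for all }z.
\end{equation}

\noindent{\bf The {\sc Average} Algorithm.}
The main subroutine solves (\ref{eq:lp}) to low accuracy, relative to given scales. Its input consists of:
\begin{itemize}
\item a convex set $C$, compact or polyhedral, containing an unknown point $z^*$ with $Az^*\ge0$;
\item scales $\sigma_i>0$ and a matrix $B$ that dominates every $a_i/\sigma_i$;
\item a bound $\Lambda\ge\|Bz^*\|_1$ and a tolerance $\delta<1$, with $1\le\Lambda,1/\delta\le\poly(nd/\eps)$;
\item a differentiable convex function $\phi:C\to[0,1]$, used later for centering.
\end{itemize}
We always write $y=Bz$. The {\it violation} of row $i$ is $v_i(z)=-\ip{a_i}z/\sigma_i$. Set
\[
k=\lceil\Lambda^{2/5}\rceil,\qquad h=\Lambda/k,\qquad W=\Lambda^2/k,\qquad\eta=\delta k/L,\qquad\beta=\eta/(4L).
\]
The potential is
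\[
f(z)=\sum_j\psi_j(y_j)+\frac{\|y\|_2^2}{2k}+W\phi(z).
\]
Initially each $\psi_j$ is the Huber function, equal to $s^2/2$ for $|s|\le h$ and to $h|s|-h^2/2$ otherwise. To {\it release} a coordinate with $|y_j|\ge h$ is to replace $\psi_j$, permanently, by its tangent $s\mapsto\mathrm{sign}(y_j)hs-h^2/2$. Let $F$ be the set of released coordinates.

\begin{algorithm}[H]
\caption{Average}
\begin{algorithmic}[1]
\State $P\gets C$, and $w_i\gets1$ for all $i$
\For{$t=1,\dots,k$}
\State Sample $O(kdL)$ rows proportionally to $w$, and add their constraints $\ip{a_i}z\ge0$ to $P$
\Repeat
\State Let $z$ minimize $f$ over $P$, and release every $j\notin F$ with $|y_j|\ge h$
\State Draw a row $i$ with probability proportional to $\exp(v_i(z)/\beta)$\label{ln:draw}
\State If $v_i(z)\ge\eta/2$, add the constraint of row $i$ to $P$ (a {\it cut})
\Until{no cut was added}
\State $z_t\gets z$; compute $Az_t$, and double $w_i$ whenever $\ip{a_i}{z_t}<0$
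\EndFor
\State\Return $\bar z=\frac1k\sum_tz_t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:avg}
{\sc Average} can be implemented with $\tO(\Lambda^{2/5}/\delta^2)$ products and $\tO(d\Lambda^{4/5}+\Lambda^{6/5}/\delta^2)$ rows. With high probability, $A\bar z\ge-\delta\sigma$, and $\ip{\nabla\phi(z_t)}{z_t-z^*}\le3$ for every $t$.
\end{lemma}
\begin{proof}
We first analyze the algorithm as written, and then implement line \ref{ln:draw}.

{\it The potential.} The value $\min_Pf$ is initially nonnegative. Adding constraints cannot lower it. A release changes neither the value nor the gradient of $f$ at the current minimizer, which therefore remains a minimizer. The point $z^*$ always lies in $P$, and the Huber function is at most $h|s|$. So at all times
\begin{equation}\label{eq:pot}
0\le\min_Pf\le f(z^*)\le h\Lambda-\frac{|F|h^2}2+\frac{\Lambda^2}{2k}+W=\frac{5W}2-\frac{|F|h^2}2 .
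\end{equation}
In particular $|F|\le5W/h^2=5k$.

Since $B$ dominates $a_i/\sigma_i$, a cut forces $y$ to move by at least $\eta/2$. Because of the term $\|y\|_2^2/(2k)$, it raises $\min_Pf$ by at least $\eta^2/(8k)$. Hence there are at most $20\Lambda^2/\eta^2$ cuts.

{\it The gradient bound.} Write $f=f_0+W\phi$ at the moment $z_t$ is recorded. The computation in (\ref{eq:pot}) gives $f_0(z^*)\le3W/2$, and $f(z_t)\ge0$ gives $f_0(z_t)\ge-W$. By optimality of $z_t$ and convexity of $f_0$,
\[
W\ip{\nabla\phi(z_t)}{z_t-z^*}\le\ip{\nabla f_0(z_t)}{z^*-z_t}\le f_0(z^*)-f_0(z_t)\le3W.
\]

{\it Feasibility.} If some violation exceeds $\eta$, line \ref{ln:draw} fails to produce a cut with probability at most $ne^{-\eta/(2\beta)}\le e^{-L}$. So with high probability $v_i(z_t)\le\eta$ for all $i$ and $t$.

Halfspaces have VC dimension $O(d)$, and $z_t$ satisfies all sampled constraints. So the rows violated by $z_t$ carry at most a $1/k$ fraction of the weight. The final total weight is then at most $n(1+1/k)^k\le en$, and each row is violated in at most $\log_2(en)\le L$ rounds. Therefore $v_i(\bar z)\le L\eta/k=\delta$.

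{\it Estimating violations.} Let $U=\mathrm{diag}(\sigma)^{-1}AB^+$. Domination implies that the rows of $U$ have norm at most $1$ and that $v(z)=-Uy$. A product with $U$ costs one product with $A$.

At the start we compute $U\Gamma$, where $\Gamma$ is Gaussian with $m=\Theta(kL)$ columns. We compute $Ue_j$ when $j$ is released. We also keep an {\it anchor} $y^\circ$ for which $Uy^\circ$ is known. Let $\rho$ be $y-y^\circ$ with the coordinates in $F$ set to zero. Before each draw, we make $y$ the new anchor if $F$ has grown since the last anchor or if $\|\rho\|_2>\beta\sqrt k$. We then use the estimate
\[
-\tilde v=Uy^\circ+\sum_{j\in F}(y_j-y_j^\circ)\,Ue_j+\frac1m(U\Gamma)(\Gamma^T\rho).
\]
If $\rho$ is independent of $\Gamma$, then $\|\tilde v-v\|_\infty\le\|\rho\|_2/\sqrt k\le\beta$ with high probability.

Releases cause at most $5k$ anchors. For any other new anchor, $f$ has not changed since the previous one. The unreleased coordinates of both points lie in $(-h,h)$, where $\psi_j$ is quadratic. The new point lies in the set over which the old one was optimal. Hence $\min_Pf$ has grown by at least $\|\rho\|_2^2/2>\beta^2k/2$. By (\ref{eq:pot}), the number of these anchors is at most
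\[
\frac{5W}{\beta^2k}=\frac{80L^4\Lambda^2}{\delta^2k^4}=\tO(k/\delta^2).
\]

{\it Drawing a row.} Propose $i$ with probability proportional to $\exp(\tilde v_i/\beta)$, read row $i$, and accept with probability $\exp((v_i-\tilde v_i)/\beta-1)$. Discard rejected rows and repeat. When $\|\tilde v-v\|_\infty\le\beta$, the acceptance probability lies in $[e^{-2},1]$, and the accepted row has exactly the distribution required in line \ref{ln:draw}.

Thus, for each $\Gamma$, the implementation can be coupled with the algorithm as written until the first inaccurate estimate. In the algorithm as written, the iterates and anchors are independent of $\Gamma$. So with high probability no estimate is inaccurate. Each draw reads $O(L)$ rows with high probability, and adding up the counts completes the proof.
\end{proof}

\noindent{\bf Linear Programming.}
We use {\sc Average} to improve its own scales. The algorithm runs in $\lceil\log_2(1/\eps)\rceil$ epochs. Put $G=\lceil\log_2n\rceil+1$ and $\Lambda=10^4dL^3$, and fix a feasible point $z^*$. After $e$ epochs we maintain:
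\begin{enumerate}
\item[(a)] $\sigma=Au+2^{-e}\mathbf 1$, where $u$ is a known nonnegative combination of points of $C$;
\item[(b)] $4^{-e}\le\sigma_i\le2G$ for all $i$;
\item[(c)] $B$ dominates every $a_i/\sigma_i$, and $\|Bz^*\|_1\le\Lambda$.
\end{enumerate}
For $e=0$ take $u=0$, $\sigma=\mathbf 1$ and $B=I$. An epoch sets $\tau=\sigma/(2G)$ and $R=[n]$, and performs the following steps for $g=1,\dots,G$.
\begin{enumerate}
\item Read a uniform sample $S$ of $O(d^2+L)$ rows from $R$.
\item Run {\sc Average} with $\sigma$, $B$ and $\delta=1/(4G)$, on the set $\{z\in C:\ip{a_i}z\ge0\text{ for }i\in S\}$, with
\[
\phi(z)=\frac1{L|S|}\sum_{i\in S}\ln\frac2{\ip{a_i}z+\tau_i}.
\]
Call the output $z^g$, and put $\sigma^g=Az^g+\tau$.
\item Form $T_g$ from $16d$ uniform samples of the vectors $a_i/\sigma_i^g$, $i\in S$. Redraw it until it dominates at least $3/4$ of these vectors.
\item Delete from $R$ the set given by Lemma \ref{lem:half}(ii) for $T_g$ and $\sigma^g$.
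\end{enumerate}
If $R$ is already empty, we perform only Step 2, with $S=\emptyset$ and $\phi=0$. At the end of the epoch we set $\sigma'=\sum_g\sigma^g$ and $u'=u/2+\sum_gz^g$, and obtain $B'$ by stacking the matrices $2T_g$.

\begin{theorem}\label{thm:lp}
Problem (\ref{eq:lp}) can be solved with probability at least $9/10$ using $\tO(d^{2/5})$ products and $\tO(d^2)$ rows.
\end{theorem}
\begin{proof}
Suppose (a)--(c) hold at the start of an epoch. By (b), $2e^{-L}\le\tau_i\le1$, so $\phi$ takes values in $[0,1]$ and Lemma \ref{lem:avg} applies. It gives $\sigma^g\ge\sigma/(4G)>0$. Since $\sigma'=A\sum_gz^g+\sigma/2$, properties (a) and (b) are preserved.

We next check domination. By Lemma \ref{lem:half}(i) and Markov's inequality, each attempt in Step 3 succeeds with probability at least $1/2$. The points $(a_i,\tau_i)\in\R^{d+1}$ are fixed before $S$ is drawn. With $Q$ the projection onto $\ker T_g$, the matrix $T_g$ dominates $a_i/\sigma_i^g$ exactly when
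\[
\|Qa_i\|_2^2\le0\qquad\text{and}\qquad\|(T_g^+)^Ta_i\|_2^2\le(\ip{a_i}{z^g}+\tau_i)^2 .
\]
Sets defined by two quadratic inequalities have VC dimension $O(d^2)$. So with high probability Step 4 deletes at least half of $R$, and $R$ is empty after $G$ steps. As $\sigma'\ge\sigma^g$ for each $g$, the matrix $B'$ dominates every $a_i/\sigma_i'$.

It remains to bound $\|B'z^*\|_1$. For each iterate $z_t$ of the call in Step 2, the gradient bound of Lemma \ref{lem:avg} gives
\[
\frac1{|S|}\sum_{i\in S}\frac{\ip{a_i}{z^*}}{\ip{a_i}{z_t}+\tau_i}\le3L+1\le4L .
\]
The numerators are nonnegative, so the left side is convex in $z_t$. The bound therefore also holds for the average $z^g$. Allowing a factor $2$ for redrawing, $\E\|T_gz^*\|_1\le2\cdot16d\cdot4L$. Hence $\E\|B'z^*\|_1\le256dL^2$, and (c) fails with probability below $0.03/L$. There are at most $L$ epochs.

At the end, $u$ has total weight $\lambda\ge1$. The point $z=u/\lambda$ lies in $C$, and $\sigma>0$ together with (a) gives $Az\ge-\eps\mathbf 1$. There are $O(L^2)$ calls to {\sc Average}, each with $\Lambda=\tO(d)$ and $1/\delta=O(L)$. This gives the stated counts.
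\end{proof}

If feasibility is not promised, we abort when $P$ becomes empty or a count exceeds its bound. One product checks the output. So the success probability can be amplified by repetition, and the algorithm can be used inside a binary search.

\medskip\noindent{\bf $\ell_\infty$-Regression.}
For symmetric constraints, (\ref{eq:round}) already gives a good Euclidean bound, and no releases are needed.

\begin{theorem}\label{thm:inf}
Problem (\ref{eq:reg}) with $p=\infty$ can be solved with probability at least $9/10$ using $\tO(d^2)$ rows and $\tO(\min\{d^{1/4}/\sqrt\eps,\ d^{2/5}\})$ products.
\end{theorem}
\begin{proof}
Applying (\ref{eq:round}) to $[A,b]$ determines the optimum within a factor $O(\sqrt{dL})$, and solves the problem if the optimum is zero. By binary search and scaling, it suffices to find a residual of norm at most $1+\eps$ when the optimum is at most $1$.

Write $z=(x,1)$, and consider the $2n$ linear forms $1\pm(Ax-b)_i$ in $z$. At an optimal $z^*$ they take values in $[0,2]$. Repeated halving gives a matrix $B$ that dominates all of them and has $\|Bz^*\|_2\le\Lambda_2=O(\sqrt{dL})$. In coordinates where $\|Bz\|_2/\Lambda_2$ is the Euclidean norm, Theorem \ref{thm:lp} with accuracy $\eps/\Lambda_2$ gives the second bound.

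For the first bound, run {\sc Average} on $\{z_{d+1}=1\}$ with $\sigma=\mathbf 1$, $\delta=\eps$, $k=\lceil\sqrt{\Lambda_2/\eps}\rceil$, the potential $f=\|y\|_2^2/2$, and no releases. Now $0\le\min_Pf\le\Lambda_2^2/2$ replaces (\ref{eq:pot}). The proof of Lemma \ref{lem:avg} gives at most $4\Lambda_2^2/\eta^2=\tO(k^2)$ cuts and $1+\Lambda_2^2/(\beta^2k)=\tO(k)$ anchors. So we use $\tO(k)$ products and $\tO(k^2d)$ rows. The latter is $\tO(d^2)$ whenever the first bound is the smaller one.
\end{proof}

\section{Lower Bounds}

Fix an algorithm that makes $q\le d$ products and reads $M=\poly(d)$ rows. We use random instances, so we may assume the algorithm is deterministic. Throughout, $d$ is large.

\medskip\noindent{\bf A Hidden Path.}
Choose disjoint sets of columns $I_0,\dots,I_k$, each of size $m=\lfloor d/(k+1)\rfloor$. We will have $k,m\to\infty$. Let $\pi$ map $I_t$ to $I_{t+1}$ by independent uniform bijections. The pairs $(j,\pi(j))$ with $j\in I_t$ are the {\it links} of layer $t$. The {\it path} starts at a fixed $j_0\in I_0$ and continues by $j_{t+1}=\pi(j_t)$.

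\begin{lemma}\label{lem:game}
A player names sets of columns in $r$ adaptive rounds, at most $K$ columns in all, and after each round learns the links incident to them. The probability that every column of the path is named is at most $(2r+8K/m)/k$.
\end{lemma}
\begin{proof}
Call the end of the known initial part of the path the {\it frontier}. We help the player in two ways. We reveal the frontier's outgoing link in every round, and we reveal a whole layer as soon as more than half of it is known. At most $2(2K+r)$ links are ever known.

Suppose the frontier is in $I_t$, $t<k$, at the start of a round. First reveal what is due in the layers above $t$, then the frontier's link, and then the rest. The frontier's successor is uniform among at least $m/2$ columns of $I_{t+1}$ with no known predecessor. So the expected advance is at most $1+2\ell/m$, where $\ell$ is the total number of links in the known chains starting at those columns.

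The frontier moves past $I_t$, and later rounds only count chains that start beyond $I_{t+1}$. So no link is counted twice. The expected total advance is at most $r+4(2K+r)/m\le2r+8K/m$. Markov's inequality finishes the proof.
\end{proof}

\noindent{\bf Hiding the Links.}
Put $N=d^{30}M^2$ and $\nu=d^4/N$. For each pair $(j,j')\in I_t\times I_{t+1}$ we create $N$ rows, so that $n=\poly(d)$. The pair and the support $S_i$ of each row $i$ are public.

Row $i$ has a {\it null} law, which is Gaussian on $\R^{S_i}$ with identity covariance. It also has a {\it planted} law, whose density is at most twice that of the null law shifted by a vector $\mu_i$. Given $\pi$, the rows are independent. A row whose pair is a link is planted with probability $\nu$. All other rows are null.

For a subspace $V\subseteq\R^d$, let $\Pi_i$ be the orthogonal projection of $\R^{S_i}$ onto the restriction of $V$ to $S_i$. Products with vectors spanning $V$ reveal exactly the vectors $\Pi_ia_i$. We require the following property.
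\begin{quote}
$(\ast)$ To each $V$ of dimension at most $q$ one can assign a set $X(V)$ of at most $d/100$ columns, increasing in $V$, so that for each pair disjoint from $X(V)$ at most a $d^{-14}$ fraction of its rows have $\|\Pi_i\mu_i\|_2>1$.
\end{quote}

\begin{lemma}\label{lem:hide}
Assume $(\ast)$ and $q+1\le k/20$. The probability that the algorithm outputs a list of at most $d/100$ columns containing the path is at most $1/3$.
\end{lemma}
\begin{proof}
Whenever the algorithm chooses a product, we add its vector to $V$ and give away two things before answering. The first is the set of links incident to $X(V)$. The second is every row whose pair is disjoint from $X(V)$ and which has $\|\Pi_i\mu_i\|_2>1$. These rows count as read. Call a row {\it hidden} if it is unread and its pair is a link not yet given away. Hidden rows always have $\|\Pi_i\mu_i\|_2\le1$.

A player in Lemma \ref{lem:game} can imitate this interaction. The player names $X(V)$, treats all rows outside the known links as null, and draws each answer from the resulting conditional distribution. In one last round the player names the output list. With $r=q+1$ and $K=d/50$, the lemma bounds the probability that this list contains the path by $0.3$. It remains to show that, for each $\pi$, the imitation is within total variation distance $o(1)$ of the real interaction.

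Fix $\pi$. Given the transcript so far, the rows are independent, since each query is determined by earlier answers. The two conditional laws differ only on hidden rows. For such a row, let $\alpha_i$ be the posterior probability that it is planted. The imitation uses its real posterior conditioned on being null.

Let $\lambda_i$ be the likelihood ratio of the transcript between row $i$ being planted and being null. Then $\alpha_i=\nu\lambda_i/(1-\nu+\nu\lambda_i)$. Let $\gamma_i$ be $a_i$ minus its null mean. While $i$ is hidden,
\[
\lambda_i^2\le4\exp\big(2\ip{\Pi_i\mu_i}{\gamma_i}-\|\Pi_i\mu_i\|_2^2\big)\le4e\cdot\exp\big(2\ip{\Pi_i\mu_i}{\gamma_i}-2\|\Pi_i\mu_i\|_2^2\big).
\]
The last exponential is the likelihood ratio of the transcript for the shift $2\mu_i$, so it has mean $1$ when row $i$ is null. Relative to that law, the real transcript has density $1-\nu+\nu\lambda_i\ge1/2$. Hence $\E[\alpha_i^2\mathbf 1_{i\text{ hidden}}]\le8e\nu^2$ at every step. At most $dN$ rows belong to links, so
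\[
\E\sum_{i\text{ hidden}}\alpha_i^2\le Z:=22\,dN\nu^2=22\,d^9/N .
\]

We now add up the expected distances between the two conditional laws of each answer. Reading a set with at most $s$ hidden rows contributes at most the expected sum of their $\alpha_i$. By Cauchy--Schwarz this is at most $\sqrt{sZ}$. Here $s\le1$ for a row request, and $s\le d^{-13}N$ for the rows given away before a product.

For a product, let $\alpha_i$ and $\alpha_i'$ be the posteriors before and after the answer. By Bayes' rule, the imitated law of the $i$-th entry has density $(1-\alpha_i')/(1-\alpha_i)$ relative to the real one. Its squared Hellinger distance from the real law is therefore at most
\[
\min\{2,\ \mathrm{Var}(\alpha_i')/(1-\alpha_i)^2\}\le8\,\E[\alpha_i'^2],
\]
with moments conditional on the past. For the inequality, use $\E\alpha_i'=\alpha_i$ and consider $\alpha_i\le1/2$ and $\alpha_i>1/2$ separately. Squared Hellinger distance is subadditive over independent coordinates, so a product contributes at most $\sqrt{8Z}$.

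The total is at most $q\sqrt{d^{-13}NZ}+(q+M)\sqrt{8Z}=O(1/d)$.
\end{proof}

\begin{theorem}\label{thm:lb}
For every constant $c$, the following hold for randomized algorithms that read at most $d^c$ rows and succeed with probability at least $1/2$, already on matrices with $n=\poly(d)$.

(i) Problem (\ref{eq:lp}) with $\eps=d^{-2}$ requires $\Omega(d^{1/3}/\log d)$ products.

(ii) A $2$-approximation for $\ell_\infty$-regression requires $\Omega((d/\log d)^{1/4})$ products.
\end{theorem}
\begin{proof}
Let $x^*$ be the indicator vector of the path, and let $\beta$ be a large constant times $\sqrt{\log n}$. In each case we verify $(\ast)$. We then show that, with probability $1-o(1)$, every valid output $x$ yields a list $\{j:x_j\ge1/2\}$ of at most $d/100$ columns containing the path. Lemma \ref{lem:hide} then applies.

(i) By padding we may assume $d=s^3$ with $s$ prime. Identify the columns with $\mathbb F_s^3$. Each line has $s$ points. Each point lies on $D=s^2+s+1$ lines, and these cover every other point once. Put $J=\lceil\log_2(2d^{14})\rceil$ and $k=\lfloor s/(5\sqrt J)\rfloor$, and suppose $q\le s/(800\beta^2)$. Then $q+1\le k/20$.

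The support of a row with pair $(j,j')$ consists of $j'$ and $J$ independent random lines through $j$. Under the null law its entries on this support are independent $\mathcal N(\beta,1)$ variables. The planted law is the shift by $\mu_i=-2\beta e_j$, conditioned on $a_{ij}+a_{ij'}\ge0$. This event has probability $1/2$, as the density bound requires.

Call a line $\ell$ {\it bad} for $j\in\ell$ if some $v\in V$ has $4\beta^2v_j^2>\|v_\ell\|_2^2$. The leverage scores of $V$ restricted to $\ell$ sum to at most $q$, so $\ell$ is bad for at most $4\beta^2q$ points. Let $X(V)$ be the set of points with more than $D/2$ bad lines. There are $dD/s$ lines, so $|X(V)|\le8\beta^2qd/s\le d/100$.

A row with $\|\Pi_i\mu_i\|_2>1$ has all of its $J$ lines bad for $j$. For a fixed family of at most $D/2$ lines through $j$, a row has all its lines in the family with probability at most $2^{-J}\le d^{-14}/2$. Hoeffding's inequality and a union bound over $d^2$ pairs and $2^D$ families show that the supports satisfy $(\ast)$ with probability $1-o(1)$.

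The program is
\[
Ax\ge0,\qquad x\in[0,1]^d,\qquad x_{j_0}=1,\qquad\|x\|_1\le k+1 .
\]
With probability $1-o(1)$, all entries lie in $[0,2\beta]$, except for the shifted entries, which lie in $[-2\beta,0]$. If $j$ is on the path then so is $\pi(j)$, and hence $x^*$ is feasible. Dividing $A$ by $2\beta\sqrt d$ and $x$ by $k+1$ gives an instance of (\ref{eq:lp}). A solution with $\eps=d^{-2}$ satisfies $Ax\ge-\mathbf 1/k$ in the original units.

Fix a link $(j,j')$. A planted row has $a_{ij}\le-\beta$ and $a_{ij'}\le\beta+1/k$ with probability $\Omega(1/k^2)$, independently of its lines. By Chernoff bounds, with probability $1-o(1)$ every link has at least $d^3$ such rows, and every column other than $j,j'$ appears in at most a $2J/s^2$ fraction of them. Averaging their constraints gives
\[
x_j-x_{j'}\le\frac2{\beta k}+\frac{4J(k+1)}{s^2}\le\frac1{2k}.
\]
So $x\ge1/2$ along the path, while at most $2(k+1)$ coordinates are that large.

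(ii) Let all supports be full, and let the null law be standard Gaussian. Put $\theta=\beta\sqrt{k+1}$ and $H=12k\theta$. The planted law is the shift by $\mu_i=H(e_{j'}-e_j)$. Let $X(V)$ contain those $j$ for which the projection of $e_j$ onto $V$ has norm above $1/(2H)$. Then $|X(V)|\le4H^2q$. So $(\ast)$ holds whenever $q+1\le k/20$ and $k$ is a small constant times $(d/\log d)^{1/4}$.

We minimize $\|Ax\|_\infty$ subject to $x_{j_0}=1$. This is a regression problem whose target vector can be supplied with one product. The shifts are orthogonal to $x^*$, so $\|Ax^*\|_\infty\le\theta$ with probability $1-o(1)$. A valid output therefore has $\|Ax\|_\infty\le2\theta$.

With probability $1-o(1)$, the $N$ rows of a pair that is not a link have least singular value at least $\sqrt N/2$, which gives $\|x\|_2\le4\theta$. Likewise, for every link, the mean of its planted rows is within distance $1$ of their common shift. Therefore $H|x_{j'}-x_j|\le6\theta$ on each link. Again $x\ge1/2$ along the path, and at most $64\theta^2\le d/100$ coordinates are that large.
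\end{proof}

\section{Applications}

{\bf Autoregression.}
Let $A$ be Toeplitz. A product takes $O(n\log n)$ time and a row takes $O(d)$ time. The matrix $A^TA$ can be found in $O(n\log n+d^2)$ time, by computing its first row and then sliding along its diagonals. We first show that a product with a small result can be approximated in much less than $n$ time.

\begin{lemma}\label{lem:hh}
After $\tO(n)+O(d^2)$ preprocessing time, the following holds for any $x\in\R^d$ and $\alpha>0$ chosen independently of the preprocessing. In time $\tO(\|Ax\|_2^2/\alpha^2+d^2)$ one can list the non-zero entries of a vector $v$ that, with high probability, satisfies $\|v-Ax\|_\infty\le\alpha$.
\end{lemma}
\begin{proof}
We adapt CountSketch \cite{ccf} and its decoding by bit tests \cite{cm}. Block $j$ consists of rows $jd,\dots,jd+d-1$. We evaluate the first block and the last two directly. For each other block, choose independently a uniform offset $o_j\in\{0,\dots,d-1\}$, a sign $\xi_j$, and one of $K$ buckets. Let $A^j$ consist of the $2d$ consecutive rows starting at $jd-o_j$.

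Each bucket stores the sum of its matrices $\xi_jA^j$. For each bit position, it also stores the same sum restricted to those $j$ having that bit equal to $1$. All these sums are Toeplitz. So they are built in $\tO(n+Kd)$ time and applied to $x$ in $\tO(Kd)$ time.

A row $i$ of block $j$ occupies a known position $r$ in $A^j$. In any one of the sums for its bucket, the other blocks contribute noise at position $r$ with second moment at most
\[
\frac1{Kd}\sum_{j'\ne j}\sum_{o=0}^{d-1}(Ax)_{j'd-o+r}^2\le\frac{\|Ax\|_2^2}{Kd}.
\]
Suppose $Kd\ge40L\|Ax\|_2^2/\alpha^2$. Then with probability $9/10$ the noise is below $\alpha/2$ in all of these at most $L$ sums. In that case the full sum estimates $(Ax)_i$ within $\alpha/2$. If moreover $|(Ax)_i|>\alpha$, comparing the magnitudes of the restricted sums with $\alpha/2$ reveals the bits of $j$, and hence $i$.

We decode every position of every bucket in $O(L)$ independent repetitions, and report the median estimate for each index found. We prepare all powers of two $K\le n/d$, and select $K$ using $x^TA^TAx$. If none is large enough, we compute $Ax$ exactly, which is then within the time bound.
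\end{proof}

\noindent{\bf A Cutting Plane Method with Little Movement.}
We may assume $2\le p\le O(\log n/\eps)$, since all larger exponents give the same norm up to a factor $1+\eps$. Let $D=[A,b]$ have rows $c_i$, and write $z=(x,-1)$. Least squares determines the optimum within a factor $\sqrt n$, and solves the problem if the optimum is zero. By binary search and scaling, it suffices to find $z$ with $\|Dz\|_p\le1+3\eps$ when some $z^*$ has $\|Dz^*\|_p\le1$.

Apply repeated halving to $D$. For $i\in R_g\setminus R_{g+1}$ put $\ell_i=|R_g|^{-1/p}$, so that $\ell_i\ge n^{-1/p}$ and $\sum_i\ell_i^p\le L$. Define
\[
\|z\|_*^2=4\sum_g|R_g|^{2/p}\|T_gz\|_2^2+d\,n^{2/p-1}\|Dz\|_2^2 .
\]
Then $|\ip{c_i}z|\le\ell_i\|z\|_*$ for all $i$ and $z$. H\"older's inequality gives $|R|^{2/p-1}\|(Dz^*)_R\|_2^2\le1$ for every nonempty set of rows $R$. So with probability $9/10$ we have $\|z^*\|_*^2\le W$, for a suitable $W=O(dL)$.

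Start with $P_0=\{z:z_{d+1}=-1\}$, and let $z_t$ minimize $\|z\|_*$ over $P_t$. Stop if $P_t$ is empty or $\|z_t\|_*^2>W$. Otherwise let $r=Dz_t$, and put
\[
\gamma=\frac\eps{8L},\qquad\omega_i=\max(|r_i|,\ell_i)^p,\qquad X_i=\frac{\mathrm{sign}(r_i)|r_i|^{p-1}}{\omega_i}\,c_i .
\]
Sample $O(WL/\gamma^2)$ indices proportionally to $\omega$, and let $\bar X$ be the mean of their vectors $X_i$. Set $P_{t+1}=P_t\cap\{z:\ip{\bar X}{z_t-z}\ge\gamma\}$.

\begin{theorem}\label{thm:ar}
Given a Toeplitz matrix $A\in\R^{n\times d}$, a vector $b\in\R^n$ and $p\in[2,\infty]$, one can solve (\ref{eq:reg}) with probability at least $9/10$ in time $\tO(n/\eps^2)+\poly(d\log n/\eps)$. The bound does not depend on $p$.
\end{theorem}
\begin{proof}
The sets $P_t$ are nested and convex. So for $s<t$,
\begin{equation}\label{eq:pyth}
\|z_t-z_s\|_*^2\le\|z_t\|_*^2-\|z_s\|_*^2 .
\end{equation}
Since $|\ip{X_i}z|\le\|z\|_*$, consecutive iterates are at distance at least $\gamma$. The method therefore stops within $1+W/\gamma^2$ steps.

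If $\|r\|_p\ge1+\eps$, then H\"older's inequality gives
\[
\E\ip{X_i}{z_t-z^*}\ge\frac{\|r\|_p^p-\|r\|_p^{p-1}}{\|r\|_p^p+L}\ge2\gamma .
\]
Each sampled term is at most $2\sqrt W$ in absolute value. So by Hoeffding's inequality the new constraint retains $z^*$ with high probability. The method cannot stop while $z^*\in P_t$. Hence some iterate has $\|Dz_t\|_p<1+\eps$.

To implement the method, we maintain a vector $\tilde r$ with $\|\tilde r-r\|_\infty\le\alpha:=n^{-1/p}\min(\eps,1/p)$. We compute $Dz_0$ exactly. The binary expansion of $t$ splits $(0,t]$ into at most $L$ dyadic intervals $(s,s']$. For each of them we approximate $D(z_{s'}-z_s)$ within $\alpha/L$. Lemma \ref{lem:hh} applies because the last coordinate of $z_{s'}-z_s$ is zero. Each approximation is computed once, added to $\tilde r$ once, and removed at most once.

By (\ref{eq:pyth}), the dyadic intervals of any one length satisfy
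\[
\sum\|D(z_{s'}-z_s)\|_2^2\le n^{1-2/p}\,W/d=O(Ln^{1-2/p}).
\]
So maintaining $\tilde r$ takes total time $\tO(n^{1-2/p}/\alpha^2)=\tO(n/\eps^2)$, plus $\tO(d^2)$ per step.

Because $\alpha\le\ell_i/p$, the numbers $\max(|\tilde r_i|,\ell_i)^p$ are within a factor $e$ of $\omega_i$. We keep them in a binary tree of partial sums, and sample exactly from $\omega$ by rejection, at cost $O(d+\log n)$ per trial. The method as written is independent of the sketches. The coupling in Lemma \ref{lem:avg} therefore shows that all estimates are accurate with high probability.

Finally, $\|\tilde r-r\|_p\le\eps$. We maintain $\|\tilde r\|_p^p$ and return the iterate for which it is smallest. That iterate has $\|Dz\|_p\le1+3\eps$. The output can be checked with one product, so $O(L)$ repetitions make the binary search reliable. Rescaling $\eps$ completes the proof.
\end{proof}

\end{document}
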